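\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\Inf}{\operatorname{Inf}}

\title{Exact Approximation Thresholds for Soft Edge Coloring\\
with $1$ or $k$ Cards and $q$ Channels, via Unique Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In soft edge coloring, each link of a wireless network receives one of $q$ channels, a node may use no more channels than it has cards, and the number of conflicts is to be minimized. For networks whose nodes have $1$ or $k$ cards, Kari gives a greedy $(2-\frac1k)$-approximation. For $q=k$ he gives SDP-based ratios of $1.122$ when $k=2$ and $2-\Theta(\frac{\ln k}{k})$ in general. We determine how far these ratios can be improved.

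We first show by an elementary reduction that, unless $P=NP$, no ratio below $2-\frac1k$ is achievable for all $q$. We then find the exact approximation threshold for every fixed pair $q\ge k\ge2$. The algorithms are randomized, and the matching hardness results use the recently announced Unique Games Theorem. For $q\ge3$ the threshold is $1+(k-1)\Lambda$, where $\Lambda$ is the least noise stability of a $k$-coloring of Gaussian space at correlation $-\frac1{q-1}$. This equals $2-\frac1k-(2+o(1))\frac{\ln k}{q}$ as $k\to\infty$, uniformly in $q$. For two cards it equals $\frac32-\frac1\pi\arcsin\frac1{q-1}$. In particular it is $\frac43$ for three channels, a case that does not need Unique Games. The pair $k=q=2$ behaves differently. There we improve $1.122$ to $1.0954\ldots$, which is the threshold.
\end{abstract}

\section{Introduction}

A wireless network usually has more channels than any one node has cards. The approximation algorithms of Kari \cite{Kari} for networks with $1$ or $k$ cards per node use only $k$ channels in total. This keeps every multi-card node within its limit, but it can be wasteful.

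Consider three clusters of one-card nodes, so that each cluster works on a single channel. For each pair of clusters, add a two-card node with $D$ links to each of the two. With three channels, the two-card nodes have $6D^2$ conflicts in total. With two channels, two clusters must share, and the total is at least $8D^2$. One would like an algorithm that recovers this factor of $\frac43$.

We show that in the worst case the spare channels cannot be exploited. By adding a few lightly loaded nodes to such a network, we make it NP-hard to decide whether its clusters can use more than $k$ channels. An algorithm must then compete, using $k$ channels, against an optimum that uses all $q$. We compute the exact cost of this handicap.

In Section \ref{sec:np} we give the construction. It shows that the greedy ratio $2-\frac1k$ is the best ratio independent of $q$ unless $P=NP$. In Section \ref{sec:sdp} we present randomized SDP-based algorithms for every fixed $k$ and $q$. In Section \ref{sec:best} we prove from the Unique Games Theorem that they are optimal, and in Section \ref{sec:values} we evaluate the thresholds. The table compares them with the earlier ratios.

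\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{llll}
\hline
cards & channels & ratio in \cite{Kari} & threshold\\ \hline
$1$ or $2$ & $2$ & $1.122$ & $1.0954\ldots$ $(*)$\\
$1$ or $2$ & $3$ & $3/2$ & $4/3$\\
$1$ or $2$ & $q\ge4$ & $3/2$ & $\frac32-\frac1\pi\arcsin\frac1{q-1}$ $(*)$\\
$1$ or $k$, $k\to\infty$ & $k$ & $2-\Theta(\frac{\ln k}k)$ & $2-(2+o(1))\frac{\ln k}{k}$ $(*)$\\
$1$ or $k$, $k\to\infty$ & $q>k$ & $2-\frac1k$ & $2-\frac1k-(2+o(1))\frac{\ln k}{q}$ $(*)$\\
$1$ or $k$ & part of the input & $2-\frac1k$ & $2-\frac1k$\\ \hline
\end{tabular}
\end{center}

\noindent The lower bounds marked $(*)$ use the Unique Games Theorem, which was conjectured by Khot \cite{Khot} and whose proof appears in a 2026 preprint \cite{UG}. A reader who prefers not to rely on that preprint may read them as conditional on the conjecture.

\subsection{Related Work}

\paragraph{Soft edge coloring.}
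The problem was studied by Kari, Kim, Lee, Russell and Shin \cite{KKLRS}, and we follow the formulation in \cite{Kari}. For $1$ or $k$ cards, the hardness result there is that exact optimization is NP-hard when $k=q=2$. We know of no later published improvement of the ratios, and of no explicit inapproximability factor.

\paragraph{Relationship to \textsc{Max $k$-cut}.}
Our vector program is that of \cite{Kari}, which follows Goemans and Williamson \cite{GW} and Frieze and Jerrum \cite{FJ}. Section \ref{sec:best} adapts the long code reduction of Khot, Kindler, Mossel and O'Donnell \cite{KKMO}. It uses the invariance principle \cite{MOO} and the link to Gaussian partitions developed by Isaksson and Mossel \cite{IM}. Nakajima and \v{Z}ivn\'y \cite{NZ} solve the relaxation for one number of colors and round to another. They obtain a logarithmic term like ours, together with hardness results. In their promise problem the algorithm has at least as many colors as the optimum, while in our analysis it has at most as many. Raghavendra's general theorem \cite{Rag} does not give our thresholds, since card limits are hard constraints and degrees are unbounded.

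\paragraph{Other related work.}
A node with $k$ cards and $k+1$ links is a \emph{no-rainbow} constraint. No-rainbow $3$-coloring with precolored vertices is known to be NP-complete \cite{BKM}, and Zhuk \cite{Zhuk} removed the need for precoloring. Lemma \ref{lem:switch} contains a proof of the precolored statement for every $k$. What we add is its use as a switch between $k$ and $q$ colors, which creates an approximation gap. The imbalance of hyperplane rounding, which governs our two-channel case, also arises for \textsc{Max Bisection} \cite{FJ,HZ}. We bound it with the minimal support argument of Motzkin and Straus \cite{MS}.

\subsection{Problem Definition}

A network consists of a graph $G=(V,E)$, a number of cards $C_v\ge1$ for each node, and a number of channels $C_G=q$. Let $E(v)$ be the set of edges at $v$ and $d_v=|E(v)|$. A coloring $c:E\to[q]$ is \emph{feasible} if each $E(v)$ receives at most $C_v$ colors. If $E_i(v)$ denotes the edges of color $i$ at $v$, the number of conflicts is
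\[
CF=\sum_v\sum_i|E_i(v)|^2=\sum_v\big|\{(e,f)\in E(v)^2: c(e)=c(f)\}\big| .
\]
Its minimum over feasible colorings is $OPT$. A \emph{$(k,q)$-network} has $C_G=q$ and $C_v\in\{1,k\}$ for all $v$.

\begin{definition}
A class of networks has \emph{threshold} $\tau$ if the following hold for every fixed $\epsilon>0$. A randomized polynomial time algorithm finds a feasible coloring with $\Ex[CF]\le(\tau+\epsilon)OPT$, and it is NP-hard to approximate $OPT$ within $\tau-\epsilon$, even on simple graphs.
\end{definition}

Let $Z,Z'$ be standard Gaussian vectors in $\R^n$ with $\Ex[Z_iZ'_j]=\rho$ for $i=j$ and $0$ otherwise. The \emph{noise stability} of a square integrable $F:\R^n\to\R^k$ is $S_F(\rho)=\Ex[F(Z)\cdot F(Z')]$. The Hermite expansion gives
\begin{equation}\label{eq:hermite}
S_F(\rho)=\sum_{j\ge0}\alpha_j\rho^j,\qquad \alpha_j\ge0,\qquad \sum_j\alpha_j=\|F\|_2^2 ,
\end{equation}
where $\alpha_j$ is the squared norm of the degree $j$ part of $F$. By Cauchy--Schwarz,
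\begin{equation}\label{eq:cont}
|S_F(\rho)-S_{F'}(\rho)|\le2\|F-F'\|_2\qquad\text{if }\|F\|_2,\|F'\|_2\le1 .
\end{equation}
Let $\Delta_k$ be the set of probability vectors in $\R^k$. We define $\Lambda_k(\rho)$ as the infimum of $S_F(\rho)$ over all $n$ and all measurable $F:\R^n\to\Delta_k$. Throughout,
\[
r=\frac1{q-1},\qquad
\lambda=\max_{0\le\theta\le\pi}\frac{4-2\theta/\pi}{3+\cos\theta}=1.0954\ldots
\]

\begin{theorem}\label{thm:main}
Fix $q\ge k\ge2$. Given the Unique Games Theorem, $(k,q)$-networks have threshold
\[
\tau(k,q)=\begin{cases}1+(k-1)\Lambda_k(-r)&\text{if }q\ge3,\\ \lambda&\text{if }k=q=2.\end{cases}
\]
\end{theorem}

The algorithms are Theorems \ref{thm:alg} and \ref{thm:two}, and the hardness is Theorem \ref{thm:ug}.

\section{NP-Hardness}\label{sec:np}

The results of this section use neither Unique Games nor the PCP theorem.

\begin{theorem}\label{thm:np}
Fix $q>k\ge2$ and $\epsilon>0$. It is NP-hard to approximate $OPT$ on simple $(k,q)$-networks within
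\[
2-\frac1k-\frac{(k-1)^2}{k(q-1)}-\epsilon .
\]
For $k=2$ and $q=3$ it is NP-hard to approximate within $\frac43-\epsilon$.
\end{theorem}

Letting $q$ grow gives the following.

\begin{corollary}
Let $k\ge2$. Unless $P=NP$, no polynomial time algorithm achieves a constant ratio below $2-\frac1k$ on all networks with $C_v\in\{1,k\}$ and $C_G\ge k$.
\end{corollary}

We reduce from \textsc{Set Splitting}, which is NP-complete \cite{GJ}. An instance $\Phi$ is a list of triples of Boolean variables. It is satisfiable if some assignment makes no triple constant. We need two lemmas. The first builds the switch, and the second turns it into a network. A set is \emph{rainbow} under a coloring if its elements have distinct colors.

\begin{lemma}\label{lem:switch}
Fix $q\ge k\ge2$. Given $\Phi$ and a finite set $T$, we can construct in polynomial time a set $X\supseteq T$ and a family $\mathcal G$ of $(k+1)$-subsets of $X$ with the following properties. Call $\chi:X\to[q]$ \emph{admissible} if no set in $\mathcal G$ is rainbow.
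\begin{enumerate}
\item If $\Phi$ is satisfiable, every map $T\to[q]$ has an admissible extension.
\item If $\Phi$ is not satisfiable, every admissible $\chi$ uses at most $k$ colors on $T$.
\end{enumerate}
\end{lemma}

\begin{proof}
We attach a separate gadget to each $(k+1)$-subset $A$ of $T$. Write $A=\{t_0,t_1,t_2\}\cup A'$ with $|A'|=k-2$, and read the indices of $t_0,t_1,t_2$ modulo $3$. For each variable $x$ of $\Phi$, create new elements $x^0,\dots,x^4$. The \emph{type} of $x^j$ is $j \bmod 3$. Add these sets to $\mathcal G$:
\begin{itemize}
\item[(a)] $(A\setminus\{t\})\cup\{a\}$, for each new element $a$ of type $i$ and each $t\in A\setminus\{t_i,t_{i+1}\}$;
\item[(b)] $A'\cup\{x^j,x^{j+1},t_j\}$ and $A'\cup\{x^j,x^{j+1},t_{j+2}\}$, for each variable $x$ and $0\le j\le3$;
\item[(c)] $A'\cup\{x^0,y^4,z^2\}$, for each triple $(x,y,z)$ of $\Phi$.
\end{itemize}
Fix a coloring of $A$. If $A$ is not rainbow, give every new element the color of $t_0$. The gadget then has at most $k$ colors, so none of its sets is rainbow.

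Now let $A$ be rainbow, and name the colors of $t_0,t_1,t_2$ by the residues $0,1,2$ modulo $3$. A set in (a) fails to be rainbow exactly when the color of $a$ occurs on $A\setminus\{t\}$. Together these sets therefore require precisely that an element of type $i$ has color $i$ or $i+1$. We say that its \emph{bit} is $0$ in the first case and $1$ in the second.

The first set in (b) is rainbow exactly when $x^j,x^{j+1}$ have colors $j+1,j+2$, that is, when both bits are $1$. The second is rainbow exactly when they have colors $j,j+1$, that is, when both bits are $0$. So (b) requires precisely that the bits of $x^0,\dots,x^4$ alternate. Then $x^0,x^2,x^4$ have a common bit, which we take as the value of $x$.

The elements $x^0,y^4,z^2$ have types $0,1,2$. The set in (c) is rainbow exactly when their colors are $(0,1,2)$ or $(1,2,0)$, that is, when $x,y,z$ have the same value.

Thus a rainbow coloring of $A$ extends to its gadget if and only if $\Phi$ is satisfiable. Different gadgets share only elements of $T$, so both claims follow.
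\end{proof}

\begin{definition}
An \emph{$\ell$-test} on $T$ is a probability distribution on $T^\ell$, listed explicitly with rational probabilities. For a coloring $\chi$ of $T$, let $\col(\chi)$ be the probability that two distinct uniformly chosen positions of a random tuple have the same color. Let $\col_j$ be the minimum of $\col(\chi)$ over $\chi:T\to[j]$.
\end{definition}

We take $\ell=k$ everywhere except in Corollary \ref{cor:all}.

\begin{lemma}\label{lem:net}
Fix $2\le k\le\ell\le q$ and a rational $\epsilon>0$. Given $\Phi$ and an $\ell$-test, we can construct in polynomial time a number $N$ and a simple network with $C_G=q$ and $C_v\in\{1,k,\ell\}$ such that
\begin{align*}
OPT&\le N\big(1+(\ell-1)\col_q+\epsilon\big)&&\text{if $\Phi$ is satisfiable,}\\
OPT&\ge N\big(1+(\ell-1)\col_k-\epsilon\big)&&\text{otherwise.}
\end{align*}
\end{lemma}

\begin{proof}
By rounding probabilities, replace the test by the uniform distribution on a list of $m$ tuples, with repetitions allowed. A polynomial $m$ suffices to change every $\col(\chi)$ by at most $\epsilon/(2\ell)$. Take $X$ and $\mathcal G$ from Lemma \ref{lem:switch}, and let $D$ be an integer chosen below. The network has three kinds of nodes.
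\begin{itemize}
\item For each $a\in X$ there is a path $P_a$ of one-card nodes.
\item For each set in $\mathcal G$ there is a \emph{guard} with $k$ cards. It has one edge to $P_a$ for each element $a$ of the set.
\item For each listed tuple $(a_1,\dots,a_\ell)$ there is a \emph{hub} with $\ell$ cards. It has $D$ edges to $P_{a_j}$ for each position $j$.
\end{itemize}
The path $P_a$ has a separate node for each edge that arrives from a guard or hub, and two further nodes. So the graph is simple and path nodes have degree at most $3$.

In a feasible coloring, all edges that meet $P_a$ have one color $\chi(a)$. The hubs never exceed their limit, and the guards respect theirs exactly when $\chi$ is admissible. Hence feasible colorings correspond to admissible maps $\chi$.

Put $N=m\ell D^2$. The hubs contribute $mD^2(\ell+\ell(\ell-1)\col(\chi))=N(1+(\ell-1)\col(\chi))$ conflicts, where $\col$ refers to the rounded test. The other nodes contribute at most $9m\ell D+B$, where
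\[
B=9\big((k+1)|\mathcal G|+2|X|\big)+(k+1)^2|\mathcal G| .
\]
For $D=\lceil2(9+B)/\epsilon\rceil$ this is at most $\epsilon N/2$. The two bounds now follow from the two parts of Lemma \ref{lem:switch}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:np}]
Let $T=[q]$ and $\ell=k$, and let the test be uniform on tuples with distinct entries. Then $\col_q=0$. A $k$-coloring of $T$ with class sizes $n_1,\dots,n_k$ has
\[
\col(\chi)=\frac{\sum_i n_i^2-q}{q(q-1)}\ge\frac{q/k-1}{q-1}=\frac1k-\frac{k-1}{k(q-1)} .
\]
For $k=2$ and $q=3$ we have $\sum_i n_i^2\ge5$, so $\col_2=\frac13$. Apply Lemma \ref{lem:net} with a sufficiently small error.
\end{proof}

\section{SDP-based Algorithms}\label{sec:sdp}

Two edges that share a one-card node must have the same color. We call the classes of the equivalence relation generated in this way \emph{blocks}. Our vector program has one unit vector per block, and $y_e$ denotes the vector of the block of $e$.
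\[
\textbf{VP:}\qquad\min\ \sum_v\sum_{e,f\in E(v)}z_{ef}
\qquad\text{subject to}\qquad
z_{ef}=\frac{1+(q-1)\,y_e\cdot y_f}{q}\ge0\quad\text{for all }e,f .
\]
For $q=2$ we add the triangle inequalities
\begin{equation}\label{eq:tri}
y_e\cdot y_f+y_f\cdot y_g+y_e\cdot y_g\ge-1\qquad\text{for all }e,f,g .
\end{equation}
Represent the $q$ colors by unit vectors with pairwise inner product $-r$. A feasible coloring then gives a solution in which $z_{ef}$ is the indicator of $c(e)=c(f)$. For $q=2$ the vectors are $\pm1$ and satisfy (\ref{eq:tri}). So the value of VP is at most $OPT$. As usual we treat the solution of VP and the Gaussian samples as exact. Finite precision adds an arbitrarily small amount to the ratios.

\subsection{Three or More Channels}

\begin{theorem}\label{thm:alg}
Fix $2\le k\le\ell\le q$ with $q\ge3$, and $\epsilon>0$. Consider networks with $C_G=q$ in which each node has $C_v=1$ or $k\le C_v\le\ell$. A randomized polynomial time algorithm achieves the ratio $1+(\ell-1)\Lambda_k(-r)+\epsilon$ on these networks.
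\end{theorem}

Fix $F:\R^n\to\Delta_k$ with $s:=S_F(-r)\le\Lambda_k(-r)+\epsilon/\ell$. By (\ref{eq:cont}) we may take $F$ to have a constant rational value on each of finitely many rational boxes and on the complement of their union. It does not depend on the network.

\medskip\noindent Algorithm \textsc{GaussianColoring}\\
\underline{STEP 1:} Solve VP.\\
\underline{STEP 2:} Draw a matrix $\Gamma$ with $n$ rows and independent standard Gaussian entries.\\
\underline{STEP 3:} Independently for each block, with vector $y$, draw a color in $[k]$ from the distribution $F(\Gamma y)$.

\paragraph{Analysis.}
The coloring is feasible, since it is constant on blocks and has at most $k$ colors. The next lemma shows that $S_F$ lies below its chord on $[-r,1]$. This is where $q\ge3$ is needed.

\begin{lemma}\label{lem:chord}
Let $0<r\le\frac12$, $0\le z\le1$ and $\rho=z-(1-z)r$. Then $\rho^j\le z+(1-z)(-r)^j$ for every integer $j\ge0$.
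\end{lemma}

\begin{proof}
For even $j$ and for $j=1$ this is convexity. Let $j\ge3$ be odd, and let $\psi(\rho)$ be the right side minus the left side. Then $\psi(-r)=\psi(1)=0$, and on $[-r,0]$ we have
\[
\psi'(\rho)\ge\frac{1+r^j}{1+r}-jr^{j-1}.
\]
For $j=3$ this bound equals $(1-2r)(1+r)\ge0$. For $j\ge5$ it is at least $\frac23-\frac5{16}>0$. So $\psi\ge0$ on $[-r,0]$. On $[0,1]$ the function $\psi$ is concave and nonnegative at both ends.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:alg}]
Edges $e,f$ in different blocks get the same color with probability $S_F(y_e\cdot y_f)$, and $y_e\cdot y_f=z_{ef}-(1-z_{ef})r$. By (\ref{eq:hermite}), Lemma \ref{lem:chord} and $\|F\|_2\le1$, this probability is at most $z_{ef}+(1-z_{ef})s$. The same bound holds within a block, where $z_{ef}=1$. Summing,
\[
\Ex[CF]\le(1-s)\,OPT+s\sum_v d_v^2 .
\]
A feasible coloring has at most $\ell$ colors at each node, so $\sum_v d_v^2\le\ell\cdot OPT$ by Cauchy--Schwarz. Hence $\Ex[CF]\le(1+(\ell-1)s)\,OPT$.
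\end{proof}

\subsection{Two Channels}

For $k=q=2$ we solve VP with (\ref{eq:tri}) and color each block by its side of a random hyperplane.

\begin{theorem}\label{thm:two}
On $(2,2)$-networks, this algorithm gives $\Ex[CF]\le\lambda\cdot OPT$.
\end{theorem}

A bound for each pair of edges is not enough here, so we treat all pairs at a node together. Let $\delta=\lambda-1$ and
\[
\phi(\rho)=\lambda\,\frac{1-\rho}2-\frac{\arccos\rho}\pi,\qquad
h(\rho)=\min\Big\{1,\ \max\Big\{0,\ \frac13-\rho\Big\}\Big\}.
\]
The first lemma replaces $\phi$ by $h$, and the second bounds the average of $h$.

\begin{lemma}\label{lem:phi}
We have $\phi(\rho)\le2\delta\,h(\rho)$ for all $\rho\in[-1,1]$.
\end{lemma}

\begin{proof}
Taking $\theta=4\pi/5$ in the definition of $\lambda$ gives $\delta>0.095$. With $u=(1-\cos\theta)/2$, the inequality $\theta/\pi\ge0.878u$ of \cite{GW} gives $\lambda\le\max_{0\le u\le1}\frac{2-0.878u}{2-u}=1.122<\frac98$.

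For $\rho=\cos\theta$, the bound $\phi(\rho)\le2\delta$ rearranges to $4-2\theta/\pi\le\lambda(3+\cos\theta)$, which holds by definition.

The function $\phi$ is convex on $[0,1]$, and $\phi(1)=0$. Since $\cos\frac{3\pi}8>\frac13$, we have $\phi(\frac13)<\frac\lambda3-\frac38<0$. So $\phi\le0$ on $[\frac13,1]$.

It remains to show that
\[
\psi(\rho):=\phi(\rho)-2\delta\Big(\frac13-\rho\Big)=-\frac\delta6-\frac{1-3\delta}2\,\rho+\frac{\arcsin\rho}\pi
\]
is nonpositive on $[-1,\frac13]$. On $[0,\frac13]$ it is convex and negative at both ends. For $t\in[0,1]$, the inequality $\arcsin t\ge t+t^3/6$ gives
\[
\psi(-t)\le-\frac\delta6+\Big(\frac{1-3\delta}2-\frac1\pi\Big)t-\frac{t^3}{6\pi}\le-0.015+0.04t-0.05t^3 .
\]
The maximum of $0.04t-0.05t^3$ is attained at $t^2=\frac4{15}$ and is below $0.014$.
\end{proof}

\begin{lemma}\label{lem:ms}
Let $y_1,\dots,y_n$ be unit vectors that satisfy (\ref{eq:tri}), and let $H_{ij}=h(y_i\cdot y_j)$. Then $a^{T}Ha\le\frac12$ for every probability vector $a$.
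\end{lemma}

\begin{proof}
Choose a maximizer $a$ whose support $I$ is as small as possible, and let $M=a^THa$. Since $H_{ii}=0$, we may assume $|I|\ge2$. For distinct $i,j\in I$ and $-a_i\le t\le a_j$, moving mass $t$ from $j$ to $i$ changes the value by
\[
2t\big((Ha)_i-(Ha)_j\big)-2t^2H_{ij}.
\]
Hence $(Ha)_i$ is the same for all $i\in I$, and so equals $M$. Also $H_{ij}>0$, since otherwise $t=a_j$ would give a maximizer with smaller support. It follows that
\begin{equation}\label{eq:lin}
H_{ij}\le\tfrac13-y_i\cdot y_j\qquad\text{for distinct }i,j\in I .
\end{equation}
With (\ref{eq:tri}), this gives $H_{ij}+H_{jl}+H_{il}\le2$ for distinct $i,j,l\in I$. Let $a_1\ge a_2$ be the two largest entries of $a$, and let $p=a_1+a_2$.

If $p\ge\frac12$, then, using $H_{12}\le1$,
\[
2M=(Ha)_1+(Ha)_2\le pH_{12}+(1-p)(2-H_{12})=2-2p+(2p-1)H_{12}\le1 .
\]
If $p<\frac12$, then
\[
b:=\sum_ia_i^2\le a_1^2+a_2(1-a_1)=a_2+a_1(a_1-a_2)\le\frac p2<\frac14 ,
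\]
and (\ref{eq:lin}) gives
\[
M\le\frac{1-b}3+b-\Big|\sum_ia_iy_i\Big|^2\le\frac13+\frac{2b}3<\frac12 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:two}]
Let $\rho=y_e\cdot y_f$. The edges $e,f$ get the same color with probability
\[
1-\frac{\arccos\rho}\pi=\lambda z_{ef}+\phi(\rho)-\delta .
\]
Apply Lemma \ref{lem:phi}, and then Lemma \ref{lem:ms} with $a$ uniform on $E(v)$. This gives $\sum_{e,f\in E(v)}\phi(y_e\cdot y_f)\le\delta d_v^2$. So the expected number of conflicts at $v$ is at most $\lambda\sum_{e,f\in E(v)}z_{ef}$. Now sum over $v$.
\end{proof}

\noindent\emph{Remark 1:} The program of \cite{Kari} does not contain (\ref{eq:tri}), and its integrality gap exceeds $\lambda$. Take one two-card node with $D$ edges to each of three paths of one-card nodes. Then $OPT\ge5D^2$, while three vectors at $120$ degrees have value $\frac92D^2+O(D)$. The gap is therefore at least $\frac{10}9$.

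\section{Best Possible Approximation for Fixed $k$ and $q$}\label{sec:best}

\begin{theorem}\label{thm:ug}
Given the Unique Games Theorem, the following are NP-hard on simple graphs for every fixed $\epsilon>0$.
\begin{enumerate}
\item For fixed $2\le k\le\ell\le q$ with $q\ge3$, approximating $OPT$ within $1+(\ell-1)\Lambda_k(-r)-\epsilon$ when $C_G=q$ and $C_v\in\{1,k,\ell\}$.
\item Approximating $OPT$ within $\lambda-\epsilon$ on $(2,2)$-networks.
\end{enumerate}
\end{theorem}

We use the instance $\Phi$ twice. It controls the switch, and it also generates the test through a unique game. The switch has perfect completeness, so the unsatisfied constraints of the game affect only the cost and never feasibility.

\subsection{Preliminaries}

A \emph{unique game} is a bipartite graph with sides $U,W$ and a permutation $\pi_e$ of $[R]$ for each edge $e=(u,w)$. A labeling $L:U\cup W\to[R]$ satisfies $e$ if $\pi_e(L(w))=L(u)$. The value of the game is the largest fraction of edges satisfied by a labeling.

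Fix an orthonormal basis $\xi_0=1,\xi_1,\dots,\xi_{q-1}$ of the real functions on $[q]$ with the uniform measure. Every $g:[q]^R\to\R^k$ has an expansion $g(x)=\sum_\sigma\hat g(\sigma)\prod_i\xi_{\sigma_i}(x_i)$. Let $|\sigma|$ be the number of nonzero entries of $\sigma$, and put
\[
\Inf_i^{\le d}(g)=\sum_{\sigma_i\ne0,\ |\sigma|\le d}|\hat g(\sigma)|^2,\qquad
P_\gamma g=\sum_\sigma(1-\gamma)^{|\sigma|}\,\hat g(\sigma)\prod_{i:\sigma_i\ne0}Z_{i,\sigma_i},
\]
where the $Z_{i,j}$ are independent standard Gaussians. Each influence is a convex function of $g$. If $g$ takes values in $\Delta_k$, each influence is at most $1$ and their sum is at most $d$. We use three known results.

\begin{itemize}
\item[(A)] \emph{Unique Games Theorem} \cite[Theorem 1.1]{UG}. For every $\eta\in(0,\frac12)$ there are an integer $R$ and a polynomial time reduction from 3SAT to unique games on $[R]$. Satisfiable inputs give value at least $1-\eta$, and the others give value at most $\eta$.
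\item[(B)] \emph{Invariance principle} \cite[Theorem 3.20]{MOO}. For all $q$, $\gamma\in(0,1)$ and $\nu>0$ there are $d$ and $\kappa>0$, independent of $R$, with the following property. If $g:[q]^R\to[0,1]$ has $\Inf_i^{\le d}(g)\le\kappa$ for all $i$, then $\Ex[\operatorname{dist}(P_\gamma g,[0,1])^2]\le\nu$.
\item[(C)] \emph{Hardness of} \textsc{Max Cut} \cite{KKMO,MOO}. Given (A), for $\theta\in(\frac\pi2,\pi)$ and $\epsilon>0$ it is NP-hard to distinguish weighted graphs whose maximum cut has relative weight at least $\frac{1-\cos\theta}2-\epsilon$ from those where it is at most $\frac\theta\pi+\epsilon$.
\end{itemize}
Since \textsc{Set Splitting} is in NP, the reductions in (A) and (C) may start from $\Phi$.

\subsection{Analysis}

\begin{lemma}\label{lem:inv}
Let $q\ge3$, $k\ge2$ and $\epsilon\in(0,1)$. There are $d$ and $\kappa>0$ such that the following holds for all $R$. Let $x,x'\in[q]^R$ be random, with the pairs $(x_i,x_i')$ independent and uniform subject to $x_i\ne x'_i$. If $g:[q]^R\to\Delta_k$ has $\Inf_i^{\le d}(g)\le\kappa$ for all $i$, then
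\[
\Ex[g(x)\cdot g(x')]\ge\Lambda_k(-r)-\epsilon .
\]
\end{lemma}

\begin{proof}
Let $\gamma=\epsilon/5$, take $d,\kappa$ from (B) with $\nu=\gamma^2/k^2$, and put $P=P_\gamma g$. For $j\ge1$ we have $\Ex[\xi_j(x'_i)\mid x_i]=-r\,\xi_j(x_i)$. Hence
\[
\Ex[g(x)\cdot g(x')]=\sum_\sigma(-r)^{|\sigma|}|\hat g(\sigma)|^2,\qquad
S_P(-r)=\sum_\sigma(-r)^{|\sigma|}(1-\gamma)^{2|\sigma|}|\hat g(\sigma)|^2 .
\]
These differ by at most $\gamma$, because $r^j(1-(1-\gamma)^{2j})\le2\gamma j2^{-j}\le\gamma$ and $\|g\|_2\le1$.

The $k$ coordinates of $P$ sum to $1$ identically. Write $P=P^+-P^-$ for the coordinatewise positive and negative parts, and let $b=\sum_cP_c^-$. Then $F=P^+/(1+b)$ takes values in $\Delta_k$, and $|F-P|\le2b$. Applying (B) to each coordinate gives $\Ex[b^2]\le k^2\nu=\gamma^2$. By (\ref{eq:cont}),
\[
S_P(-r)\ge S_F(-r)-4\gamma\ge\Lambda_k(-r)-4\gamma .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:test}
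Fix $2\le k\le\ell\le q$ with $q\ge3$, and $\epsilon\in(0,1)$. Given (A), we can compute from $\Phi$ in polynomial time an $\ell$-test with $\col_q\le\epsilon$ if $\Phi$ is satisfiable, and $\col_k\ge\Lambda_k(-r)-2\epsilon$ otherwise.
\end{lemma}

\begin{proof}
Take $d,\kappa$ from Lemma \ref{lem:inv}, and apply (A) to $\Phi$ with $\eta=\min\{\epsilon/\ell,\ \epsilon\kappa^2/(4d)\}$. Let $T=W\times[q]^R$, and write $(x\circ\pi)_i=x_{\pi(i)}$. A tuple is drawn as follows.
\begin{enumerate}
\item Choose $u\in U$ with probability proportional to its degree. Choose independent uniform edges $e_j=(u,w_j)$ at $u$, for $j=1,\dots,\ell$.
\item Choose $x^1,\dots,x^\ell\in[q]^R$ so that, independently for each $i$, $(x^1_i,\dots,x^\ell_i)$ is a uniform tuple of distinct symbols.
\item Output the tuple whose $j$th entry is $(w_j,x^j\circ\pi_{e_j})$.
\end{enumerate}
As $\ell,q,R$ are constants, this distribution can be listed in polynomial time. Each $e_j$ is a uniform edge of the game.

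Suppose a labeling $L$ satisfies at least a $1-\eta$ fraction of the edges. Give $(w,x)$ the color $x_{L(w)}$. With probability at least $1-\ell\eta$ all the $e_j$ are satisfied. In that case entry $j$ has color $x^j_{L(u)}$, and these colors are distinct. So $\col_q\le\epsilon$.

Suppose now that the game has value at most $\eta$, and let $\chi:T\to[k]$. Let $f_w(x)\in\Delta_k$ be the unit vector of the color $\chi(w,x)$. Let $g_u(x)$ be the average of $f_w(x\circ\pi_e)$ over the edges $e=(u,w)$ at $u$. Any two of the strings $x^j$ are distributed as $x,x'$ in Lemma \ref{lem:inv}, so
\[
\col(\chi)=\Ex_u\,\Ex[g_u(x)\cdot g_u(x')] .
\]
Call $u$ \emph{influential} if $\Inf_i^{\le d}(g_u)>\kappa$ for some $i$, and label it with such an $i$. Let $\beta$ be the probability that $u$ is influential.

By convexity, at least a $\kappa/2$ fraction of the edges $e=(u,w)$ at an influential $u$ with label $i$ have $\Inf^{\le d}_{\pi_e^{-1}(i)}(f_w)\ge\kappa/2$. For each $w$, at most $2d/\kappa$ coordinates of $f_w$ have influence this large. Label $w$ with a uniformly chosen one, and label all remaining vertices arbitrarily. The expected fraction of satisfied edges is at least $\beta\kappa^2/(4d)$, so $\beta\le\epsilon$.

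Lemma \ref{lem:inv} applies to every $u$ that is not influential, and the other terms are nonnegative. Hence $\col(\chi)\ge\Lambda_k(-r)-2\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ug}]
For part 1, apply Lemma \ref{lem:net} to $\Phi$ and the test that Lemma \ref{lem:test} computes from the same $\Phi$. As the errors tend to zero, the ratio of the two bounds on $OPT$ tends to $1+(\ell-1)\Lambda_k(-r)$.

For part 2, let $\theta$ attain the maximum that defines $\lambda$. The maximized expression is at most $1$ on $[0,\frac\pi2]$ and at $\pi$, so $\theta\in(\frac\pi2,\pi)$. Compute from $\Phi$ the weighted graph of (C), and let the $2$-test be a random edge. Then $1-\col_2$ is the relative weight of a maximum cut. Lemma \ref{lem:net} with $k=\ell=q=2$ gives a gap that tends to
\[
\frac{2-\theta/\pi}{2-(1-\cos\theta)/2}=\lambda .\qedhere
\]
\end{proof}

With $\ell=k$, Theorems \ref{thm:alg}, \ref{thm:two} and \ref{thm:ug} prove Theorem \ref{thm:main}.

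\section{Values of the Threshold}\label{sec:values}

We now evaluate the expression $\tau(k,q)=1+(k-1)\Lambda_k(-r)$. No complexity assumption is involved in the next theorem.

\begin{theorem}\label{thm:values}
For $q\ge3$ we have $\tau(2,q)=\frac32-\frac1\pi\arcsin\frac1{q-1}$. As $k\to\infty$, uniformly in $q\ge k$,
\[
\tau(k,q)=2-\frac1k-(2+o(1))\frac{\ln k}q .
\]
\end{theorem}

\begin{proof}
For $k=2$ write $F=(\frac{1+f}2,\frac{1-f}2)$ with $|f|\le1$, so that $S_F=(1+S_f)/2$. Let $f_o$ be the odd part of $f$. Dropping the even terms of (\ref{eq:hermite}) gives $S_f(-r)\ge-S_{f_o}(r)$. By Borell's theorem \cite{Borell}, a function with mean zero and values in $[-1,1]$ has stability at most $\frac2\pi\arcsin r$ at correlation $r\ge0$. Both inequalities are equalities for $f(Z)=\operatorname{sign}Z_1$. Hence $\Lambda_2(-r)=\frac12-\frac1\pi\arcsin r$.

For general $k$ and $F:\R^n\to\Delta_k$, let $\mu_c=\Ex[F_c(Z)]$ and $v_c=\Ex[ZF_c(Z)]$. Then $\alpha_0=\sum_c\mu_c^2\ge\frac1k$ and $\alpha_1=\sum_c|v_c|^2$.

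For the upper bound, let $n=k$ and let $F$ indicate the largest coordinate of $Z$, as in \cite{FJ}. Then $\alpha_0=\frac1k$. Coordinate $c$ of $v_c$ equals $m_k/k$, where $m_k=\Ex[\max_iZ_i]=(1+o(1))\sqrt{2\ln k}$. So $S_F(-r)\le\frac1k-rm_k^2/k+r^2$. Since $(k-1)r\le1$,
\[
\tau(k,q)\le2-\frac1k-r\Big(\big(1-\tfrac1k\big)m_k^2-1\Big).
\]

For the lower bound, let $F$ be arbitrary and omit the colors with $\mu_c=0$. Put $t=v_c/\mu_c$. Jensen's inequality for the density $F_c/\mu_c$ gives
\[
e^{|t|^2}\le\Ex[e^{t\cdot Z}F_c(Z)]/\mu_c\le e^{|t|^2/2}/\mu_c .
\]
This is the level-one inequality $|v_c|^2\le2\mu_c^2\ln(1/\mu_c)$. Using $\ln\frac1\mu\le\ln k+\frac1{k\mu}-1$, we get
\[
\alpha_1\le2\Big(\alpha_0\ln k+\frac1k-\alpha_0\Big)\le2\alpha_0\ln k .
\]
If $2r\ln k\le1$, it follows that
\[
S_F(-r)\ge\alpha_0-r\alpha_1-r^3\ge\frac{1-2r\ln k}k-r^3 .
\]
Otherwise the last expression is negative, and it is still a lower bound because $S_F\ge0$. Therefore $\tau(k,q)\ge2-\frac1k-2r\ln k-r^2$. The two bounds give the claim, since $r=(1+O(1/k))/q$.
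\end{proof}

In particular $\tau(2,3)=\frac43$. So Theorems \ref{thm:np} and \ref{thm:alg} determine this threshold without Unique Games. Our results also settle the problem in which the numbers of cards are arbitrary.

\begin{corollary}\label{cor:all}
Given the Unique Games Theorem, the class of all networks with $C_G=q$ has threshold $\lambda$ for $q=2$, and threshold
\[
\frac{q+1}2-\frac{q-1}\pi\arcsin\frac1{q-1}
\]
for every fixed $q\ge3$.
\end{corollary}

\begin{proof}
We may assume $C_v\le q$ for all $v$. For $q=2$ use Theorem \ref{thm:main}. For $q\ge3$, Theorems \ref{thm:alg} and \ref{thm:ug} with $k=2$ and $\ell=q$ give the threshold $1+(q-1)\Lambda_2(-r)$.
\end{proof}

\noindent\emph{Remark 2:} We do not evaluate $\Lambda_k(-r)$ exactly for $k\ge3$. The Standard Simplex Conjecture \cite{IM} predicts that the partition by largest coordinate is optimal, and a preprint of Heilman \cite{Heilman} proves this for $k=3$ and $r\le\frac12$. That result gives $\tau(3,3)\approx1.328$. None of our theorems depends on it.

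\end{document}
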